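\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\mf}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Stability Dichotomy for Injective Max Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max filters are group-invariant features obtained by aligning an input with a template. For finite groups and for phase retrieval, a bank of max filters that separates orbits is automatically bilipschitz. It has been asked whether the same holds for all compact groups. We show that it does not, and we identify the obstruction. When the bank is followed by a linear layer, injectivity implies stability if and only if the action is polar, in which case the orbit space is that of a finite group. For every other compact group and every $k$, some injective model sends orbits at distance $\delta\to0$ to features at distance $O(\delta^{k+1})$. Without the linear layer, we classify all actions that fix a nonzero vector, all circle actions, and the rotation actions on point clouds. Among these, complex phase retrieval is the only non-polar action for which injectivity implies stability.
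\end{abstract}

\section{Introduction}
Consider a learning problem whose inputs lie in $\R^d$ and matter only up to the action of a compact group $G\le O(d)$. Two inputs are then compared by the quotient distance
\[
\bd(x,y):=\min_{g\in G}|x-gy|.
\]
Typical examples are point clouds up to rotation and signals up to shift. Cahill, Iverson, Mixon and Packer~\cite{CIMP} proposed to represent such data by a \emph{max filter bank}
\begin{equation}\label{eq:bank}
\Phi(x):=\big(\mf{x,z_i}\big)_{i=1}^n,\qquad \mf{x,z}:=\max_{g\in G}\ip{gx,z},
\end{equation}
whose \emph{templates} $z_i\in\R^d$ can be trained. In a neural network, the bank is followed by a linear map $L$. We call $L\circ\Phi$ a \emph{max filter network}.

An invariant map is \emph{separating} if it is injective on orbits. It is \emph{bilipschitz} if it preserves $\bd$ up to constant factors. The second property is what transfers guarantees for nearest neighbor search and clustering from feature space to orbit space~\cite[Sec.~2]{CIM}. Problem~19 of~\cite{CIMP} asks whether every separating max filter bank is bilipschitz.

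The answer is yes for finite groups, by a theorem of Balan and Tsoukanis~\cite{BT}. It is also yes for \emph{complex phase retrieval}, where the unit complex numbers act on $\C^n$ as scalars~\cite{BZ,CCD}. For a general compact group, $2d$ generic templates give a separating bank~\cite{MQ}. Sufficiently many generic templates give a bilipschitz bank when all nonzero orbits have the same dimension~\cite{Q}. The compact case of the problem is recorded as open in~\cite[Sec.~1.2.3]{BDMQV}. See~\cite{CIMW,Ts} for recent work on the distortion of such invariants.

The closest negative result that we know is that of Balan and Dock~\cite{BD}. They show that norm measurements of a matrix modulo $U(r)$, $r>1$, are not lower Lipschitz. Rank-one measurements of this kind are max filters, so their observation already yields a counterexample, although it appears not to have been connected with the problem. It rests on a drop in matrix rank and does not indicate which groups behave well.

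We determine these groups. For networks the classification covers every compact group, and in every bad case the inverse can have an arbitrarily small H\"older exponent.

\subsection{Contributions}

\paragraph{Structure of the Geometric Background}
The dividing property is polarity, that is, the existence of a subspace meeting all orbits orthogonally. On such a subspace, max filters are piecewise linear. For a non-polar action, Proposition~\ref{prop:rank} finds a line of templates along which the max filters locally span an infinite-dimensional space. Its proof exhibits poles of unbounded order at a focal point of an orbit. Focal points were used to detect polarity in~\cite{DO}.

\paragraph{Structure of the Theory with a Linear Layer}
The main result is the dichotomy of Theorem~\ref{th:main}. To build an unstable network, we project away the first $k$ derivatives of a bank along a curve. The difficulty is to keep the network injective, since no combination of these derivatives may equal a difference $\Phi(a)-\Phi(b)$, however far $a$ and $b$ are from the curve. Theorem~\ref{th:moving} achieves this for any semialgebraic family of features of infinite rank. We continue the features to complex templates and select the strongest singularity that moves with the input. Differentiation makes it stronger than any singularity of a difference at that point. Complex singularities were used to identify neural networks by Fefferman~\cite{Fe}, and derivatives were used in~\cite{PRV} to show that classes of networks are not closed.

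\paragraph{Structure of the Theory without a Linear Layer}
Coordinates on which $G$ acts trivially can play the role of the linear layer. This gives Theorem~\ref{th:fixed}. Separate arguments treat circle actions and rotations of point clouds, and Theorem~\ref{th:banks} collects the three classifications. For banks without a linear layer, the remaining non-polar actions are not classified here.

\paragraph{Paper outline}
Section~\ref{s:back} fixes notation. Section~\ref{s:tame} states the geometric and semialgebraic tools, Section~\ref{s:main} the stability results, and Section~\ref{s:ex} some examples. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Background on Orthogonal Actions and Max Filters}\label{s:back}
Throughout, $G\le O(d)$ is compact and need not be connected. Its Lie algebra $\g$ consists of skew-symmetric matrices. The normal space of the orbit through $x$ is $N_x:=(\g x)^\perp$. Differentiating at a maximizer in~\eqref{eq:bank} gives
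\begin{equation}\label{eq:foc}
\ip{gy,x}=\mf{y,x}\quad\Longrightarrow\quad gy\in N_x .
\end{equation}
In particular, $N_x$ meets every orbit. A point $x$ is \emph{regular} if $\dim\g x$ is maximal. By the principal orbit theorem~\cite[Ch.~IV]{Br}, there is a point $x$ whose stabilizer $G_x$ fixes $N_x$ pointwise. Such a point is called \emph{principal}.

We have $\bd(x,y)^2=|x|^2+|y|^2-2\mf{x,y}$ and $|\mf{x,z}-\mf{y,z}|\le|z|\,\bd(x,y)$. Thus every max filter network is Lipschitz, and only lower bounds are in question.

\begin{definition}[Stability]
Let $p\ge1$. A max filter network $F$ is \emph{$p$-stable} if there is $c>0$ such that
\[
|F(x)-F(y)|\ge c\,\bd(x,y)^p\qquad\text{whenever }|x|,|y|\le1 .
\]
\end{definition}

By homogeneity, any other ball around the origin gives the same notion, and $1$-stable means bilipschitz. Compact linear groups are algebraic, so $\mf{\cdot,\cdot}$ is semialgebraic~\cite[Props.~6 and~10]{MQ}. The \L ojasiewicz inequality~\cite[Sec.~2.6]{BCR} then shows that each separating network is $p$-stable for some $p$. The other facts that we use about semialgebraic sets are listed as (S1)--(S4) in Appendix~\ref{app:sa}.

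\begin{proposition}[Theorem 5(c) in \cite{MQ}]\label{prop:sep}
Every compact $G\le O(d)$ has a separating max filter bank with $2d$ templates.
\end{proposition}

\section{Tame families of features on an orbit space}\label{s:tame}

\subsection{Polar actions and the rank of max filtering}

\begin{definition}[Polar action, cf. \cite{Da,PT}]
The action of $G$ is \emph{polar} if some linear subspace $\Sigma$ meets every orbit and satisfies $\ip{Au,v}=0$ for all $A\in\g$ and $u,v\in\Sigma$. We call $\Sigma$ a \emph{section}.
\end{definition}

Finite groups are polar, with $\Sigma=\R^d$. So is conjugation of symmetric matrices, with the diagonal matrices as a section. The next lemma is classical. We prove it in Appendix~\ref{app:prelim} in order to cover disconnected groups.

\begin{lemma}[Cf. \cite{Da,PT}]\label{lem:polar}
Polarity depends only on $\g$. If $\Sigma$ is a section, the following hold.
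\begin{enumerate}
\item There is a finite group $W\le O(\Sigma)$ with $\mf{u,v}=\max_{w\in W}\ip{wu,v}$ for all $u,v\in\Sigma$. Hence $\R^d/G$ is isometric to $\Sigma/W$.
\item Every $A\in\g$ has $\rank A\le2\dim G$.
\item If the action is the diagonal action on $(\R^r)^n$ of a subgroup of $O(r)$, with $n\ge2$, then $G$ is finite.
\end{enumerate}
\end{lemma}

\begin{definition}[Infinite rank]
Let $I$ be a bounded open interval. A function $H:\R^d\times I\to\R$ has \emph{infinite rank} if there is an open ball $U$ in a linear subspace of $\R^d$ such that $H$ is analytic on $U\times I$ and the functions $H(y,\cdot)$, $y\in U$, span an infinite-dimensional space.
\end{definition}

\begin{proposition}\label{prop:rank}
If the action is not polar, there are $x,u\in\R^d$ and an interval $I$ such that $H(a,t):=\mf{a,x+tu}$ has infinite rank.
\end{proposition}

See Appendix~\ref{app:rank} for the proof.

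\subsection{Moving singularities and finite witnesses}
The following result does not involve the group. It is proved in Appendix~\ref{app:moving}.

\begin{theorem}[Derivatives that are not differences]\label{th:moving}
Let $H:\R^d\times I\to\R$ be semialgebraic and of infinite rank. There are open intervals $S$ and $J\subset I$ and an analytic semialgebraic curve $\gamma:S\to\R^d$ with the following properties. The function $f(s,t):=H(\gamma(s),t)$ is analytic on $S\times J$. For all but countably many $s_0\in S$, no function
\begin{equation}\label{eq:residual}
t\mapsto H(a,t)-H(b,t)-\sum_{j=1}^k\lambda_j\,\partial_s^jf(s_0,t)
\end{equation}
with $a,b\in\R^d$, $k\ge1$ and $\lambda\in\R^k\setminus\{0\}$ vanishes on an open subinterval of $J$.
\end{theorem}

A standard dimension count passes from a continuum of templates to finitely many.

\begin{lemma}[Finite witnesses, cf. \cite{DG}]\label{lem:witness}
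Let $P$ be a semialgebraic set of dimension at most $m$, let $O\subset\R^q$ be nonempty, open and semialgebraic, and let $R:P\times O\to\R$ be semialgebraic. Suppose that no $R(\eta,\cdot)$ vanishes on a nonempty open set. Then there are $z_1,\dots,z_{m+1}\in O$ such that no $R(\eta,\cdot)$ vanishes at all of them.
\end{lemma}

\begin{proof}
By (S4), the tuples $(\eta,z_1,\dots,z_{m+1})$ with all $R(\eta,z_i)=0$ form a set of dimension at most $m+(m+1)(q-1)<(m+1)q$. Its projection cannot cover $O^{m+1}$.
\end{proof}

\section{Stability of Separating Features}\label{s:main}

\subsection{Stability of Separating Features -- With a Linear Layer}

\begin{theorem}[Dichotomy]\label{th:main}
Let $G\le O(d)$ be compact.
\begin{enumerate}
\item If the action is polar, every separating max filter network is bilipschitz.
\item If it is not polar, then for every $k\ge1$ there is a separating max filter network, with $4d+k+1$ templates and values in $\R^{2d+1}$, that is not $p$-stable for any $p<k+1$.
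\end{enumerate}
\end{theorem}

The first part reduces to the known case of finite groups. The second is the new content. Together they leave no intermediate behavior: if one exponent $p$ works for all separating networks of a given action, then $p=1$ works.

\subsection{Stability of Separating Features -- Without a Linear Layer}

\begin{theorem}[Fixed coordinates]\label{th:fixed}
Suppose that the action is not polar and that the vectors fixed by $G$ form a subspace of dimension $k\ge1$. Then some separating max filter bank with at most $4d$ templates is not $p$-stable for any $p<k+1$.
\end{theorem}

Theorems~\ref{th:main} and~\ref{th:fixed} are proved in Appendix~\ref{app:main}. Phase retrieval shows that the hypothesis $k\ge1$ cannot simply be dropped if one wants a bank that is not bilipschitz. Within the following classes, it is the only exception.

\begin{theorem}[Classification for banks]\label{th:banks}
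Suppose that one of the following holds.
\begin{enumerate}
\item $G$ is a compact group that fixes a nonzero vector.
\item $G$ is the image of an orthogonal representation of the circle.
\item $G$ is $O(r)$ or $SO(r)$, acting on $\R^{r\times n}$ by left multiplication.
\end{enumerate}
Then every separating max filter bank is bilipschitz if and only if the action is polar or is isomorphic to complex phase retrieval.
\end{theorem}

The proof is in Appendix~\ref{app:banks}. For $d\le3$, the identity component of $G$ is trivial, a group of plane rotations, or $SO(3)$, so every action is polar. Counterexamples therefore first occur in dimension four. One is the circle acting on $\C^2$ with weights $1$ and $2$.

\section{Examples}\label{s:ex}

\subsection{Phase Retrieval}
Phase retrieval on $\C^n$ is not polar for $n\ge2$, by Lemma~\ref{lem:polar}. Injective magnitude measurements are always stable, but injective linear combinations of them can have arbitrarily poor H\"older exponent. One real nuisance parameter $\xi$ is enough to lose the guarantee. By Theorem~\ref{th:fixed}, measurements $|\ip{x,z_i}_{\C}|+w_i\xi$ can determine $\xi$ and the orbit of $x$ without being bilipschitz.

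\subsection{Point Clouds}
Let an infinite compact subgroup of $O(r)$ act on clouds of $n\ge2$ points, with or without permutations of the points. By Lemma~\ref{lem:polar} this is never polar, so the second part of Theorem~\ref{th:main} applies. If the input also carries $k\ge1$ invariant scalar attributes, banks alone can have instability of order $k+1$.

\subsection{Band-Limited Signals}
Let the circle shift real trigonometric polynomials of degree at most $B\ge2$. Its generator has rank $2B>2$. Similarly, let $SO(3)$ rotate spherical polynomials of degree at most $B\ge3$. A generator has rank $B(B+1)>6$. Neither action is polar and both fix the constants. Both therefore have separating banks that are not bilipschitz.

\section{Discussion and Conclusions}
For max filter networks, a proof of injectivity is also a proof of stability exactly when the action is polar. For all other compact groups, stability has to be verified separately. The unstable models that we construct are special, so they do not conflict with results for generic templates such as~\cite{Q}.

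It remains open to classify banks without a linear layer for non-polar actions outside Theorem~\ref{th:banks}. We also do not know how much worse than $k+1$ the order of instability in Theorem~\ref{th:fixed} can be.

\appendix
\section{Appendix: Proofs}\label{app:proofs}

\subsection{Preliminary Results}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:polar}]
Let $\Sigma$ be a section and let $\ell$ be the largest orbit dimension. The map $G\times\Sigma\to\R^d$, $(g,y)\mapsto gy$, is onto and has rank at most $\ell+\dim\Sigma$. Sard's theorem gives $\dim\Sigma\ge d-\ell$. Since $\Sigma\subset N_y$ for $y\in\Sigma$, we obtain
\begin{equation}\label{eq:section}
\Sigma=N_y\qquad\text{for every regular }y\in\Sigma.
\end{equation}
Regular points exist in $\Sigma$, and they are dense there because their complement is algebraic. By~\eqref{eq:foc} for the identity component of $G$, the subspace $\Sigma$ is also a section for that component. The converse is immediate, so polarity depends only on $\g$.

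For 1., let $W:=\{g|_\Sigma:g\in G,\ g\Sigma=\Sigma\}$. This compact group has zero Lie algebra because $\g\Sigma\perp\Sigma$, so it is finite. If $u,v\in\Sigma$ are regular and $g$ maximizes $\ip{gu,v}$, then $gu\in N_v=\Sigma$. Hence $g\Sigma=gN_u=N_{gu}=\Sigma$. This proves the formula for regular points, and continuity gives the rest.

For 2., the matrix $A$ maps $\Sigma$ into $\Sigma^\perp$, and $\dim\Sigma^\perp=\ell\le\dim G$. So $\rank A\le2\ell$.

For 3., let $T$ be a symmetric matrix commuting with $G$. Then $TA$ is skew-symmetric for $A\in\g$, so $Ty\in N_y$ for every $y$. By~\eqref{eq:section}, $T\Sigma\subset\Sigma$. Taking for $T$ the exchange of two factors and the projection to the first factor, we see that $\Sigma$ is preserved by each map $(y_1,\dots,y_n)\mapsto(y_i,0,\dots,0)$. Given $u\in\R^r$ and $A\in\g$, choose $g$ with $(gu,gAu,0,\dots,0)\in\Sigma$. Then $0=\ip{(gAg^{-1})gu,gAu}=|Au|^2$. Thus $\g=0$.
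\end{proof}

\begin{lemma}\label{lem:span}
Let $H$ be analytic on $U\times I$, with $U$ an open ball. Let $\mathcal E$ be a finite-dimensional space of functions on $I$. Suppose that $H(y,\cdot)\in\mathcal E$ for a set of $y$ that is dense in some ball. Then $H(y,\cdot)$ and all its partial derivatives in $y$ belong to $\mathcal E$ for every $y\in U$.
\end{lemma}

\begin{proof}
Choose points $t_i\in I$ and a basis $e_i$ of $\mathcal E$ with $e_i(t_j)=\delta_{ij}$. The identity $H(y,t)=\sum_iH(y,t_i)e_i(t)$ holds for the given $y$. By analyticity it holds for all $y\in U$, and we may differentiate it in $y$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}\label{app:rank}
Let $x$ be principal and put $N:=N_x$. This subspace meets every orbit but is not a section. Hence there are $u,v\in N$, with $|v|=1$, for which the linear form
\[
\omega(A):=\ip{Av,u}
\]
is nonzero on $\g$. Let $\mathfrak m$ be a complement in $\g$ of the Lie algebra of $G_x$. Since $G_x$ fixes $v$, the form $\omega$ is nonzero on $\mathfrak m$. We give $\mathfrak m$ the inner product $\ip{Ax,A'x}$ and use it to identify linear forms with vectors and bilinear forms with matrices.

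Define $B(A,A'):=\ip{Ax,A'u}$ and $C(A,A'):=\ip{Au,A'u}$. The form $B$ is symmetric, because $B(A,A')-B(A',A)=\ip{[A,A']x,u}=0$. Replacing $u$ by $u+\kappa x$ leaves $\omega$ unchanged and adds $\kappa\,\mathrm{Id}$ to $B$. We may therefore assume that $B$ is invertible. Splitting $Au$ into its components in $\g x$ and $N$ gives
\begin{equation}\label{eq:Omega}
C=B^2+\Omega,\qquad \Omega(A,A)=|\mathrm{proj}_N(Au)|^2\ge\ip{Au,v}^2=\omega(A)^2 .
\end{equation}

For $y,z\in N$, the function $g\mapsto\ip{gy,z}$ is defined on the compact manifold $G/G_x$. For $y=z=x$ it has a unique maximum, at the identity coset. In the chart $A\mapsto e^AG_x$, $A\in\mathfrak m$, its Hessian there is $-\mathrm{Id}$. By compactness and the analytic implicit function theorem, for $(y,z)\in N\times N$ near $(x,x)$ the maximizer is the unique critical point near $A=0$, and $\mf{y,z}$ is analytic. Thus $H(y,t)=\mf{y,x+tu}$ is analytic on $U\times I$, for a ball $U\subset N$ around $x$ and an interval $I$ around $0$.

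Take $y=x+su+\varepsilon v$ and $z=x+tu$. Since $\g x\perp N$ and $\ip{Au,u}=0$,
\[
\ip{e^Ay,z}=\ip{y,z}+\varepsilon t\,\omega(A)-\tfrac12\ip{Ay,Az}+O(|A|^3).
\]
For $\varepsilon=0$ the maximizer is $A=0$, and the Hessian there is the negative of $\mathrm{Id}+(s+t)B+stC$. Differentiating the maximum value twice gives
\[
\partial_\varepsilon^2H(x+su+\varepsilon v,t)\big|_{\varepsilon=0}
=t^2\,\omega^{\top}\big(\mathrm{Id}+tB+s(B+tC)\big)^{-1}\omega .
\]
Put $R(t):=(\mathrm{Id}+tB)^{-1}$. The coefficient of $(-s)^j$ on the right is the rational function
\[
\rho_j(t)=t^2\,\omega^{\top}\big(R(t)(B+tC)\big)^jR(t)\,\omega .
\]

Choose an eigenvalue $\mu$ of $B$ whose eigenprojection $\Pi$ satisfies $\Pi\omega\ne0$, and put $t_*:=-1/\mu$. Near $t_*$ we have $R(t)=\Pi/(1+t\mu)+O(1)$. By~\eqref{eq:Omega}, $\Pi(B+t_*C)\Pi=t_*\Pi\Omega\Pi$. Hence, for $j\ge1$,
\[
\lim_{t\to t_*}(1+t\mu)^{j+1}\rho_j(t)=t_*^{\,j+2}\,\omega^{\top}(\Pi\Omega\Pi)^j\omega .
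\]
This is nonzero, because $\Pi\Omega\Pi$ is positive semidefinite and $\omega^{\top}\Pi\Omega\Pi\omega\ge|\Pi\omega|^4>0$. So $\rho_j$ has a pole of order exactly $j+1$, and the $\rho_j$ are linearly independent on $I$. Each is a multiple of a partial derivative of $H(y,\cdot)$ in $y$ at $y=x$. By Lemma~\ref{lem:span}, the functions $H(y,\cdot)$, $y\in U$, cannot span a finite-dimensional space. \qed

\subsection{Proof of Theorem~\ref{th:moving}}\label{app:moving}
We use the classical theory of algebraic functions of one variable~\cite[\S8]{Fo}. Let $\varphi$ be a real analytic germ that satisfies a nonzero polynomial equation $Q(t,\varphi(t))=0$. Take $Q$ of least total degree, and call this the degree of $\varphi$. The polynomial $Q$ is unique up to a scalar, can be taken real, and is irreducible over $\C$.

Near $\tau\in\C$, the roots of $Q(t,\cdot)$ are convergent Puiseux series $\sum_rc_r(t-\tau)^r$. We call them the \emph{branches} of $\varphi$ at $\tau$. By irreducibility, they are exactly the analytic continuations of $\varphi$ to points near $\tau$. With $\N=\{0,1,2,\dots\}$ and $\min\emptyset=\infty$, define
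\[
\sigma_\tau(\varphi):=\min\{r\notin\N:\ c_r\ne0\text{ in some branch of }\varphi\text{ at }\tau\}.
\]
We say that $\varphi$ is \emph{singular} at $\tau$ if $\sigma_\tau(\varphi)<\infty$. There are finitely many such $\tau$. Two further properties will be needed.
\begin{itemize}
\item[(E1)] The value $\sigma_\tau$ is unchanged by analytic continuation. For germs at the same point, $\sigma_\tau(\varphi_1-\varphi_2)\ge\min\{\sigma_\tau(\varphi_1),\sigma_\tau(\varphi_2)\}$, since each branch of the difference is a difference of branches.
\item[(E2)] If $\varphi$ has degree at most $D$, it has at most $D$ branches. Their exponents lie in $\frac1{D!}\mathbb Z\cap[-D,\infty)$, and they are $O(|t|^D)$ at infinity. The growth bounds follow from Cauchy's bound on the roots of a polynomial.
\end{itemize}

Decompose $\R^d\times I$ as in (S2), and let $\mathcal O$ be the union of the bands. For $(a,t_0)\in\mathcal O$, let $H_{a,t_0}$ be the germ of $H(a,\cdot)$ at $t_0$. By (S3), all these germs have degree at most some $D$. For $r\in\frac1{D!}\mathbb Z\cap[-D,\infty)$, put
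\[
T_r:=\{\tau\in\C:\ \sigma_\tau(H_{a,t_0})=r\text{ for some }(a,t_0)\in\mathcal O\}.
\]

\paragraph{Step 1: some $T_r$ is uncountable.}
Suppose that $\bigcup_rT_r$ is countable, and let $U$ be the ball in the definition of infinite rank. For $y\in U$, the singular points of $H(y,\cdot)$ form a finite subset of this union. There are only countably many such subsets. By Baire's theorem, one finite set $Z$ is the singular set for all $y$ in a set $U_Z$ that is dense in some ball.

Fix a base point in $I\setminus Z$. For $y\in U_Z$, the function $H(y,\cdot)$ continues along every path in $\C\setminus Z$ and has at most $D$ branches. It is therefore invariant under the intersection of all subgroups of index at most $D$ in $\pi_1(\C\setminus Z)$. This intersection has finite index, because the fundamental group is finitely generated.

So all these functions are single-valued on one finite cover of $\C\setminus Z$. By (E2), they are meromorphic on its compactification, with poles of uniformly bounded order at the finitely many added points. Such functions form a finite-dimensional space~\cite[\S16]{Fo}. Lemma~\ref{lem:span} now contradicts infinite rank.

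\paragraph{Step 2: selecting the curve.}
The indices $r$ form a discrete set that is bounded below. Let $r_*$ be the least index for which $T_{r_*}$ is uncountable. Then $r_*\notin\N$, the set $T_-:=\bigcup_{r<r_*}T_r$ is countable, and
\begin{equation}\label{eq:floor}
\sigma_\tau(H_{a,t_0})\ge r_*\qquad\text{for all }\tau\notin T_-\text{ and all }(a,t_0)\in\mathcal O.
\end{equation}

We claim that for rational $r$ the condition $\sigma_\tau(H_{a,t_0})\ge r$ is semialgebraic in $(a,t_0,\tau)\in\mathcal O\times\C$. Fix a positive integer $m>r$. Differentiating $m$ times lowers each exponent outside $\N$ by $m$ and keeps its coefficient nonzero. Terms with exponents in $\N$ stay holomorphic. The condition therefore says that $|t-\tau|^{m-r}|\zeta|$ stays bounded as $t\to\tau$, $t\ne\tau$, on the complex curve $Q(t,\zeta)=0$, where $Q$ is the polynomial of least degree annihilating the $m$th derivative of $H_{a,t_0}$. By (S3) for $\partial_t^mH$, the degree of $Q$ is bounded independently of $(a,t_0)$. So $Q$ and the boundedness condition are described by a first-order formula, and (S1) proves the claim.

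Using $r=r_*$ and $r=r_*+1/D!$, we find that the condition $\sigma_\tau(H_{a,t_0})=r_*$ is semialgebraic. Hence $T_{r_*}$ is an infinite semialgebraic set. By (S1), there is a semialgebraic curve $s\mapsto(\gamma(s),t_0(s),\tau(s))$ on an interval $S$ that satisfies this condition and has $\tau$ injective.

After shrinking $S$, the curve is analytic, $\tau'$ does not vanish, and $(\gamma(s),t_0(s))$ stays in one band. After shrinking again, there is an open interval $J$ such that $\{\gamma(s)\}\times J$ lies in this band for every $s\in S$. Thus $f(s,t)=H(\gamma(s),t)$ is analytic and semialgebraic on $S\times J$, and
\begin{equation}\label{eq:exact}
\sigma_{\tau(s)}\big(f(s,\cdot)\big)=r_*\qquad\text{for all }s\in S.
\end{equation}

\paragraph{Step 3: expansion with a parameter.}
Let $P$ be an irreducible polynomial with $P(s,t,f(s,t))=0$. Let $\Delta(s,t)\not\equiv0$ be the product of its leading coefficient and its discriminant in the last variable. Where $\Delta\ne0$, the roots of $P$ are locally holomorphic in $(s,t)$. So~\eqref{eq:exact} forces $\Delta(s,\tau(s))=0$ on $S$.

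The reduced complex curve $\{\Delta=0\}$ has finitely many singular points and contains finitely many lines $\{s\}\times\C$. Fix any $s_0\in S$ such that, with $\tau_0:=\tau(s_0)$,
\[
\Delta(s_0,\cdot)\not\equiv0,\qquad (s_0,\tau_0)\text{ is a smooth point of this curve},\qquad \tau_0\notin T_- .
\]
Since $\tau$ is injective, this excludes only countably many $s_0$.

Near $(s_0,\tau_0)$, the curve $\{\Delta=0\}$ is the graph of the holomorphic extension of $\tau$. Put $w:=t-\tau(s)$. For small $\delta$, the roots of $P$ form an unramified finite cover of $\{|s-s_0|<\delta,\ 0<|w|<\delta\}$. They become single-valued in $(s,w^{1/e})$ for some integer $e$. Each root thus has a Laurent expansion
\begin{equation}\label{eq:puiseux}
\sum_{r\in\frac1e\mathbb Z}c_r(s)\,\big(t-\tau(s)\big)^r ,
\end{equation}
with holomorphic coefficients, which can be differentiated term by term.

By~\eqref{eq:exact}, some branch of $f(s_0,\cdot)$ at $\tau_0$ has a nonzero coefficient at the exponent $r_*$. It is reached from $J$ along a compact path that avoids the zeros of $\Delta(s_0,\cdot)$. For $s$ near $s_0$, the same path avoids the zeros of $\Delta(s,\cdot)$. Along it, $f$ continues jointly in $(s,t)$ to one series~\eqref{eq:puiseux}, with $c_{r_*}(s_0)\ne0$. For real $s$ near $s_0$, this series is a branch of $f(s,\cdot)$. So~\eqref{eq:exact} gives $c_r\equiv0$ for every $r<r_*$ outside $\N$.

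\paragraph{Step 4: comparison of exponents.}
Differentiation in $s$ at fixed $t$ sends $c(s)w^r$ to $c'(s)w^r-r\tau'(s)c(s)w^{r-1}$. Terms with exponents in $\N$ produce only exponents in $\N$. The least exponent outside $\N$ in the $j$th derivative of~\eqref{eq:puiseux} at $s_0$ is therefore $r_*-j$, with coefficient
\[
\big(-\tau'(s_0)\big)^j\,r_*(r_*-1)\cdots(r_*-j+1)\,c_{r_*}(s_0)\ne0 .
\]
Let $\lambda\ne0$, and let $j\ge1$ be the largest index with $\lambda_j\ne0$. The exponent $r_*-j$ does not occur in derivatives of lower order. Hence
\begin{equation}\label{eq:strong}
\sigma_{\tau_0}\Big(\sum_i\lambda_i\,\partial_s^if(s_0,\cdot)\Big)\le r_*-j<r_* .
\end{equation}
Suppose that~\eqref{eq:residual} vanishes on an open interval. By (S2), the interval contains a point $t_0$ with $(a,t_0),(b,t_0)\in\mathcal O$. The germ at $t_0$ of the sum in~\eqref{eq:strong} then equals $H_{a,t_0}-H_{b,t_0}$. By (E1) and~\eqref{eq:floor}, this difference has $\sigma_{\tau_0}\ge r_*$, which contradicts~\eqref{eq:strong}. \qed

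\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:fixed}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}, part 1]
We use Lemma~\ref{lem:polar} to pass to a finite group, and then the piecewise linear comparison argument of~\cite{SDDA}; see also~\cite{BT}. Let $F$ be a separating network, and move its templates into a section $\Sigma$. On $\Sigma\times\Sigma$, define
\[
\alpha(u,v):=\|F(u)-F(v)\|_1,\qquad \beta(u,v):=\min_{w\in W}\|u-wv\|_1,
\]
using an orthonormal basis of $\Sigma$. Both functions are continuous, nonnegative, positively homogeneous and piecewise linear. Moreover, $\beta\ge\bd$, and $\beta>0$ implies $\alpha>0$.

Cover $\Sigma\times\Sigma$ by finitely many finitely generated convex cones on which both functions are linear. Some $c>0$ satisfies $\alpha\ge c\beta$ at all the generators, and hence everywhere. Since $\Sigma$ meets every orbit, $F$ is bilipschitz.
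\end{proof}

The two negative statements follow from one construction.

\begin{lemma}\label{lem:construct}
Suppose that the action on $\R^d$ is not polar, and let $k\ge1$. There are a bank $\Phi$ with $4d+k+1$ templates and an analytic curve $\gamma$ defined near $0$ such that $\Phi\circ\gamma$ is analytic at $0$. With $w_j:=(\Phi\circ\gamma)^{(j)}(0)$, they satisfy the following.
\begin{enumerate}
\item If $\Phi(a)-\Phi(b)=\sum_{j=1}^k\lambda_jw_j$, then $\lambda=0$ and $Ga=Gb$.
\item There is $c>0$ with $\bd(\gamma(s),\gamma(0))\ge c|s|$ for small $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $H$ from Proposition~\ref{prop:rank}, take $\gamma$ and $J$ from Theorem~\ref{th:moving}, and take a separating bank $\Phi_0$ from Proposition~\ref{prop:sep}. The semialgebraic map $\Phi_0\circ\gamma$ is analytic off a finite set. Choose $s_0$ outside this set and outside the countable set of Theorem~\ref{th:moving}. Translate the parameter so that $s_0=0$.

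Apply Lemma~\ref{lem:witness} to~\eqref{eq:residual}, whose parameters $(a,b,\lambda)$, $\lambda\ne0$, range over a set of dimension $2d+k$. It gives $2d+k+1$ points $t_i\in J$ such that none of these functions vanishes at all $t_i$. Let $\Phi$ consist of $\Phi_0$ and the filters with templates $x+t_iu$.

In the equation of 1., the new coordinates force $\lambda=0$. The coordinates of $\Phi_0$ then force $Ga=Gb$. Taking $a=b$ shows that $w_1\ne0$. Since $\Phi$ is Lipschitz for $\bd$, this gives 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, part 2]
Let $L$ be a linear map with kernel $\mathrm{span}(w_1,\dots,w_k)$, and put $F:=L\circ\Phi$. By Lemma~\ref{lem:construct}, $F$ is separating. Taylor's theorem gives
\[
|F(\gamma(s))-F(\gamma(0))|=O(|s|^{k+1}),
\]
while $\bd(\gamma(s),\gamma(0))\ge c|s|$. Thus $F$ is not $p$-stable for $p<k+1$.

To reduce the output dimension, apply Lemma~\ref{lem:witness} to $\ip{z,F(a)-F(b)}$ over the pairs with $Ga\ne Gb$. It gives $2d+1$ linear functionals of $F$ that still separate orbits. They satisfy the same Taylor bound.
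\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Write $\R^d=V\oplus\R^k$ orthogonally, with $\R^k$ the fixed subspace. The action on $V$ is not polar, since a section $\Sigma\subset V$ would give the section $\Sigma\oplus\R^k$. Apply Lemma~\ref{lem:construct} to $V$, and define
\[
\Psi(a,\xi):=\Phi(a)+\sum_{j=1}^k\xi_jw_j .
\]
This is the bank whose $i$th template is $(z_i,(w_{1,i},\dots,w_{k,i}))$, where $z_i$ is the $i$th template of $\Phi$. It has $4(d-k)+k+1\le4d$ templates, and it is separating by the lemma.

Put $\xi_j(s):=-s^j/j!$. Then $\Psi(\gamma(s),\xi(s))-\Psi(\gamma(0),0)=O(|s|^{k+1})$, while the two inputs are at quotient distance at least $c|s|$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:banks}}\label{app:banks}
Separating banks are bilipschitz for polar actions, by Theorem~\ref{th:main}. They are bilipschitz for complex phase retrieval by~\cite{BZ,CCD}: on $\C^n$, every map $x\mapsto(|\ip{x,z_i}_{\C}|)_i$ that is injective up to a unimodular scalar is bilipschitz for $\bd$. In all other cases we must find a separating bank that is not bilipschitz. For the first class, this is Theorem~\ref{th:fixed}.

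\paragraph{Circle actions.}
Write $G=\{e^{\theta A}:\theta\in\R\}$ and $\R^d=\bigoplus_{m\in\N}V_m$, where $A^2=-m^2$ on $V_m$. By the first class, we may assume $V_0=0$, so that $A$ is invertible. If only one $V_m$ is nonzero, the action is phase retrieval. Otherwise there is an invariant subspace $\C^2$ on which $A=\mathrm{diag}(il,il')$, with distinct positive integers $l,l'$. In this subspace, put
\[
x:=(1,1),\qquad v:=(1+i\kappa l',\,-1-i\kappa l),\qquad E:=\mathrm{span}_{\R}(Ax,v).
\]
The vectors $x$, $Ax$ and $v$ are mutually orthogonal. For small $\kappa\ne0$, the plane $E$ has three properties.
\begin{itemize}
\item[(a)] $E\cap V_m=0$ for every $m$, because $E$ projects injectively to each factor of $\C^2$.
\item[(b)] $E\cap AE=0$, because $Ax$, $v$, $A^2x$ and $Av$ are linearly independent at $\kappa=0$.
\item[(c)] No nonzero projection $E\to V_m$ is conformal. Indeed, $Ax\perp v$, whereas their components in $V_l$ and $V_{l'}$ have inner products $\kappa ll'$ and $-\kappa ll'$.
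\end{itemize}

Consider $\theta\mapsto\ip{e^{\theta A}(x+sv),z}$, with $\theta$ taken modulo $2\pi/\gcd(l,l')$. For $(s,z)=(0,x)$, it has a unique and nondegenerate maximum at $\theta=0$. For nearby $(s,z)$, the maximizer is therefore the unique critical point near $0$, and the maximum value is smooth.

The point $\theta=0$ is critical when $s=0$ and $z\in E^\perp$, and also when $z=x$. Since $\ip{v,z}=0$ on $E^\perp$, there is a ball $O\subset E^\perp$ around $x$ such that, as $s\to0$,
\[
\mf{x+sv,z}-\mf{x,z}=O(s^2)\quad\text{for }z\in O,\qquad \bd(x+sv,x)=|s|\,|v| .
\]
So no bank with templates in $O$ is bilipschitz. By Lemma~\ref{lem:witness}, some such bank is separating once we prove the following.

\begin{lemma}
If $\mf{a,\cdot}=\mf{b,\cdot}$ on a nonempty open subset $O'$ of $E^\perp$, then $Ga=Gb$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $E^\perp$. On $E^\perp$, the two functions are the support functions of the curves $\alpha(\theta):=\Pi e^{\theta A}a$ and $\beta(\theta):=\Pi e^{\theta A}b$. By (S2), we may shrink $O'$ to a ball on which their common value is analytic. Its gradient at $z$ lies on both curves and maximizes $\ip{\cdot,z}$ on each.

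Suppose first that this gradient is constant. After rotating $a$ and $b$, it equals $\alpha(0)=\beta(0)$. The vectors $\alpha'(0)$ and $\beta'(0)$ are orthogonal to all of $O'$, so they vanish. Thus $a-b$, $Aa$ and $Ab$ lie in $E$. By (b), $A(a-b)=0$, and so $a=b$.

Otherwise the curves share infinitely many points. Let $a_m$ be the component of $a$ in $V_m$. With $w=e^{i\theta}$,
\[
\alpha=\sum_{m\ge1}\big(\alpha_mw^m+\bar\alpha_mw^{-m}\big),\qquad \alpha_m:=\tfrac12\Pi\big(a_m-iAa_m/m\big),
\]
and likewise for $\beta$. As functions of $w\in\C\setminus\{0\}$, they parametrize the same irreducible rational curve in the complexification of $E^\perp$. By L\"uroth's theorem, both factor through a birational parametrization $\nu$ of that curve by the Riemann sphere.

By (a), $\alpha_m$ and $\bar\alpha_m$ are linearly independent whenever $a_m\ne0$. So the two poles $w=0,\infty$ of $\alpha$ go to distinct points at infinity in projective space, and the same holds for $\beta$. It follows that $\nu$ has exactly two poles, which we place at $0$ and $\infty$. The two intermediate rational maps then have no zeros or poles outside $\{0,\infty\}$, so they are monomials. After a change of coordinate,
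\[
\alpha=\nu(w^e),\qquad \beta=\nu(cw^{e'}),\qquad e\ge1,\quad e'\in\mathbb Z\setminus\{0\},
\]
where $\nu$ is a Laurent polynomial. In both $\alpha$ and $\beta$, opposite powers of $w$ have conjugate coefficients. This forces $|c|=1$, and we rotate $b$ to make $c=1$.

Now $\alpha(\theta/e)=\beta(\theta/e')$ for all $\theta$. By (a), $a_m=0$ unless $e$ divides $m$, and $b_m=0$ unless $e'$ divides $m$. Comparing the terms of frequency $j\ge1$ gives
\[
y_j(\theta):=\exp(\theta A/e)\,a_{je}-\exp(\theta A/e')\,b_{j|e'|}\in E\qquad\text{for all }\theta .
\]
If $|e'|=e$, then $y_j(0)\in E\cap V_{je}=0$ for every $j$, and so $a=b$.

If $|e'|\ne e$, choose $j$ with $a_{je}\ne0$. The two terms of $y_j$ lie in orthogonal subspaces. Hence $y_j(\theta)=y\cos j\theta+y'\sin j\theta$, where $y,y'$ are orthogonal and of equal nonzero length, and so are their components in $V_{je}$. These vectors span $E$, so the projection $E\to V_{je}$ is nonzero and conformal. This contradicts (c).
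\end{proof}

\paragraph{Rotations of point clouds.}
If $r=1$ or $n=1$, the action is polar. The group $SO(2)$ gives phase retrieval. Assume therefore that $r,n\ge2$ and $G\ne SO(2)$.

We begin with the rank-drop mechanism of~\cite{BD}. For $b\in\R^n$, we have $\mf{X,e_1b^{\top}}=|Xb|$. Choose finitely many $b$, all with $b_1\ne0$, such that the matrices $bb^{\top}$ span the symmetric matrices. These filters determine $X^{\top}X$, and hence the $O(r)$-orbit of $X$. For $X_\varepsilon:=(e_1,\varepsilon e_2,0,\dots,0)$, we have
\[
|X_\varepsilon b|=|b_1|+O(\varepsilon^2),\qquad \bd(X_\varepsilon,X_0)=\varepsilon\qquad(\varepsilon\to0^+).
\]
This settles $O(r)$. It also settles $SO(r)$ for $n<r$, since the orbits of the two groups then agree.

There remains $G=SO(r)$ with $n\ge r\ge3$. We must still distinguish each $X$ of rank $r$ from its mirror image. If $\varsigma_1\ge\dots\ge\varsigma_r$ are the singular values of $XZ^{\top}$, then~\cite{Um}
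\[
\mf{X,Z}=\varsigma_1+\dots+\varsigma_{r-1}+\mathrm{sign}\big(\det XZ^{\top}\big)\,\varsigma_r .
\]
So $Z$ distinguishes the two whenever $\det XZ^{\top}\ne0$. By the Cauchy--Binet formula, this determinant is the inner product of the vectors of maximal minors of $X$ and $Z$.

Matrices $Z$ whose first three columns are independent are dense, so finitely many of them have minor vectors that span the whole space. Left multiplication by an invertible matrix only rescales the minor vector. We may thus assume that these templates all begin with the columns $e_1,e_2,e_3$. Adding them makes the bank separating.

Finally, put $Y_\varepsilon:=(e_1,0,\varepsilon e_2,0,\dots,0)$. Each added filter equals $1+\varepsilon$ at both $X_\varepsilon$ and $Y_\varepsilon$. The rank-one filters differ by $O(\varepsilon^2)$ at these inputs, while $\bd(X_\varepsilon,Y_\varepsilon)\ge\varepsilon$. So the bank is not bilipschitz. \qed

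\section{Appendix: Semialgebraic Sets}\label{app:sa}
A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by real polynomial inequalities. A function is semialgebraic if its graph is. We identify $\C$ with $\R^2$. The following facts are standard; see~\cite[Chs.~2, 8 and 9]{BCR}.
\begin{itemize}
\item[(S1)] A set defined from semialgebraic sets by a first-order formula is semialgebraic. In particular, derivatives of semialgebraic functions are semialgebraic. A semialgebraic surjection has a semialgebraic right inverse. An infinite semialgebraic set contains an injective semialgebraic arc.
\item[(S2)] A semialgebraic function on an open set is analytic on a dense open subset. In one variable, it is analytic off a finite set. Given a semialgebraic $H:\R^d\times I\to\R$, its domain has a finite semialgebraic partition into graphs of functions of $a\in\R^d$ and \emph{bands}
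\[
\{(a,t):a\in M,\ \xi_-(a)<t<\xi_+(a)\},
\]
where $M$ is an analytic submanifold, $\xi_\pm$ are continuous, and $H$ is analytic on the band. For each $a$, all but finitely many points $(a,t)$ lie in a band.
\item[(S3)] A semialgebraic function satisfies a nonzero polynomial equation. For a semialgebraic family $H(a,\cdot)$, the degree of this equation can be bounded independently of $a$.
\item[(S4)] Semialgebraic maps do not increase dimension. If all fibers have dimension at most $j$, the dimension of the domain exceeds that of the image by at most $j$. A semialgebraic subset of $\R^q$ with empty interior has dimension less than $q$.
\end{itemize}

\end{document}
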